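# A short derivation of the random coding exponents of Forney's decoder and of lossy source encoding

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the formula of Tridenski and Zamir [1, Theorem 8] for the exact random coding error exponent of Forney's erasure/list decoder [2]. The channel is discrete memoryless with positive transition probabilities, the codebook is i.i.d., and the threshold may have either sign. As in [1], two boundary curves are excepted, and on them we obtain the same upper and lower bounds.

The proof consists of one truncation, one change of measure and one first-derivative test (Sections 4–6). It uses no types, no minimax theorem and no convexity of the exponents. The same three lemmas give the encoding success exponent [1, Theorems 1 and 3]. For completeness we also derive the encoding failure exponent at its continuity points [1, Theorem 2], by a standard argument. No result of [1] is used.

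Let $P(x)$ and $Q(\hat x)$ be distributions on finite alphabets, from which letters of probability zero have been removed. Let $d(x,\hat x)$ be a real-valued distortion measure, additive over blocks, and let $D\in\mathbb R$. Fix $R\ge0$, and let $n\to\infty$ through block lengths for which $M=e^{nR}$ is an integer. The source word $\mathbf X\sim P^n$ and the codewords $\hat{\mathbf X}_1,\dots,\hat{\mathbf X}_M\sim Q^n$ are independent. Put

$$Z_m\triangleq e^{\,nD-d(\mathbf X,\hat{\mathbf X}_m)},\qquad 
\mathcal S\triangleq\Big\{\max_m Z_m\ge1\Big\},\qquad 
\mathcal E\triangleq\Big\{\sum_m Z_m>1\Big\}.$$

For an event $\mathcal A$, write $\underline E(\mathcal A)$ and $\overline E(\mathcal A)$ for the lower and upper limits of $-\frac1n\ln\Pr\{\mathcal A\}$, and $E(\mathcal A)$ when they agree. For $\rho,s\ge0$ and all real $R,D$, define

$$\phi_s(x)\triangleq e^{R}\sum_{\hat x}Q(\hat x)e^{-s[d(x,\hat x)-D]},\qquad 
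F(\rho,s)\triangleq-\ln\sum_xP(x)\phi_s(x)^\rho,$$

$$\widetilde E_1(R,D)\triangleq\sup_{\rho\ge0,\ 0\le s\le1}F(\rho,s),\qquad 
\widetilde E_2(R,D)\triangleq\sup_{0\le\rho\le1,\ s\ge0}F(\rho,s).$$

In the notation of [1], $F=E_0(s,\rho,Q,D)-\rho R$. It depends on $(R,D)$ only through the additive term $-\rho R-\rho sD$. Hence both suprema are nonincreasing in $R$ and in $D$. Finally, with $\min\emptyset=+\infty$,

$$R(T,Q,D)\triangleq\min_{W(\hat x|x):\ d(T\circ W)\le D}D(T\circ W\,\|\,T\times Q),$$

where $d(T\circ W)$ is the mean of $d$ under the joint distribution $T\circ W$.

## 1. Success exponent of source encoding

The event $\mathcal S$ says that some codeword lies within distortion $nD$ of the source word. Let $D_{\min}\triangleq\min_{x,\hat x}d(x,\hat x)$.

**Theorem 1** ([1, Theorems 1 and 3]). *For all $R\ge0$ and $D$,*

$$\underline E(\mathcal S)\ \ge\ \widetilde E_2(R,D)\ =\ \min_T\Big\{D(T\|P)+\big|R(T,Q,D)-R\big|^+\Big\}.\tag{1}$$

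*If $D\ne D_{\min}$, then $E(\mathcal S)=\widetilde E_2(R,D)$.*

The exponent is derived in Sections 4–6, and the equality in (1) in Section 7.

## 2. Error exponent of Forney's decoder

Consider a channel $P(y|x)>0$ and $e^{nR}+1$ independent codewords drawn from $Q^n$. Following [1], [3], regard the transmitted and received letters together as one source letter:

$$x\to(x,y),\qquad P(x)\to Q(x)P(y|x),\qquad d\big((x,y),\hat x\big)=\ln\frac{P(y|x)}{P(y|\hat x)}.\tag{2}$$

The $M$ competing codewords form the reproduction codebook. When message $m$ is sent, $\mathcal E$ becomes the error event of Forney's decoder,

$$\ln\frac{P(\mathbf Y|\mathbf X_m)}{\sum_{m'\ne m}P(\mathbf Y|\mathbf X_{m'})}<nD .$$

The event $\mathcal S$ becomes the error event of the simplified decoder, which looks only at the strongest competitor.

Let $R_{\min}(D)\triangleq\inf\{R:\widetilde E_1(R,D)<\infty\}$. Section 7 shows that this agrees with the definition in [1]. The main theorem holds for any $(P,Q,d)$ as above, and the substitution (2) turns it into [1, Theorem 8].

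**Theorem 2.** *If $R\ge0$, $R\ne R_{\min}(D)$ and $D\ne D_{\min}$, then*

$$E(\mathcal E)=\min\big\{\widetilde E_1(R,D),\ \widetilde E_2(R,D)\big\}.\tag{3}$$

*For all $R\ge0$ and $D$, without exception,*

$$\min\big\{\widetilde E_1(R,D),\widetilde E_2(R,D)\big\}\le\underline E(\mathcal E)\le\overline E(\mathcal E)\le\lim_{\epsilon\downarrow0}\min\big\{\widetilde E_1(R-\epsilon,D),\widetilde E_2(R,D-\epsilon)\big\}.\tag{4}$$

The complete proof is in Sections 4–6.

## 3. Failure exponent of source encoding

**Theorem 3** ([1, Theorem 2]). *Let*

$$E_f(R,D)\triangleq\inf_{T:\ R(T,Q,D)\ge R}D(T\|P)\ \in[0,+\infty].$$

*Then $E(\mathcal S^c)=E_f(R,D)$ at every continuity point $(R,D)$ of $E_f$ with $R\ge0$.*

The proof is in Section 9 and is independent of the rest.

## 4. Lower bounds on the exponents

Define

$$G_s\triangleq\sum_m\mathbb E[Z_m^s\mid\mathbf X]=\prod_{i=1}^n\phi_s(X_i),\qquad\text{so that}\qquad\mathbb E\,G_s^\rho=e^{-nF(\rho,s)}.\tag{5}$$

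A sum can exceed $1$ through one large term or through many small ones. These two cases give $\widetilde E_2$ and $\widetilde E_1$, respectively.

**Lemma 1.** *Let $\rho_1,s_2\ge0$ and $s_1,\rho_2\in[0,1]$, and put $k=\max\{1,\rho_1\}$. For every $n$,*

$$\Pr\{\mathcal S\}\le e^{-nF(\rho_2,s_2)},\qquad 
\Pr\{\mathcal E\}\le e^{\rho_1}e^{-nF(\rho_1,s_1)}+k^{\rho_2s_2}e^{-nF(\rho_2,s_2)}.$$

*Proof:* The union bound and Markov's inequality give

$$\Pr\big\{\max_mZ_m\ge1/k\ \big|\ \mathbf X\big\}\le\min\{1,\,k^{s_2}G_{s_2}\}\le(k^{s_2}G_{s_2})^{\rho_2}.\tag{6}$$

Averaging the case $k=1$ by (5) gives the first claim.

Let $U_m=kZ_m\mathbf 1\{Z_m<1/k\}$. Then $0\le U_m\le1$ and $U_m\le kZ_m^{s_1}$. If $\mathcal E$ occurs and the event in (6) does not, then $\sum_mU_m>k$. When $G_{s_1}\le1$, put $t=1/G_{s_1}\ge1$. Then

$$\Pr\Big\{\sum_mU_m>k\ \Big|\ \mathbf X\Big\}
\overset{(a)}\le t^{-k}\prod_m\mathbb E[t^{U_m}\mid\mathbf X]
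\overset{(b)}\le t^{-k}\exp\Big\{t\sum_m\mathbb E[U_m\mid\mathbf X]\Big\}
\overset{(c)}\le(eG_{s_1})^k,$$

where

(a) is Markov's inequality, the $U_m$ being independent given $\mathbf X$;

(b) uses $t^u\le1+tu$ for $0\le u\le1$, and then $1+v\le e^v$;

(c) uses $\sum_m\mathbb E[U_m\mid\mathbf X]\le kG_{s_1}$.

When $G_{s_1}>1$, the resulting bound is trivial. Since $\rho_1\le k$ and a probability is at most $1$, the bound remains true with the power $\rho_1$ in place of $k$. Add (6) and average by (5). $\square$

The two pairs of parameters are chosen independently, and the prefactors do not depend on $n$. Therefore

$$\underline E(\mathcal S)\ge\widetilde E_2(R,D),\qquad\underline E(\mathcal E)\ge\min\big\{\widetilde E_1(R,D),\widetilde E_2(R,D)\big\}.\tag{7}$$

## 5. Upper bounds on the exponents

Fix $\rho,s>0$, write $F=F(\rho,s)$, and define the tilted distributions

$$T^*(x)\triangleq P(x)\phi_s(x)^\rho e^{F},\qquad 
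W^*(\hat x|x)\triangleq\frac{Q(\hat x)\,e^{R-s[d(x,\hat x)-D]}}{\phi_s(x)}.\tag{8}$$

Differentiating $F$ identifies two of their means:

$$g\triangleq\sum_xT^*(x)\ln\phi_s(x)=-\frac{\partial F}{\partial\rho},\qquad 
z\triangleq D-d(T^*\circ W^*)=-\frac1\rho\,\frac{\partial F}{\partial s}.\tag{9}$$

Put $\Delta\triangleq\rho g+|sz-g|^+$.

**Lemma 2.** *If $z>0$, then $\overline E(\mathcal S)$ and $\overline E(\mathcal E)$ are both at most $F+\Delta$. If $s=1$ and $g>0$, then $\overline E(\mathcal E)\le F+\Delta$.*

*Proof:* Write $G=G_s$ and $\Sigma=\sum_mZ_m^s$. Let $\Pr^*$ be the law under which the letter pairs of $(\mathbf X,\hat{\mathbf X}_1)$ are i.i.d. $T^*\circ W^*$, while the other codewords are still drawn independently from $Q^n$. By (8),

$$\frac{d\Pr^*}{d\Pr}=e^{nF}G^{\rho-1}MZ_1^s .$$

Let $\mathcal A$ be $\mathcal S$ or $\mathcal E$. It is invariant under permutations of the codewords, so

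$$\Pr\{\mathcal A\}=\sum_m\mathbb E\Big[\mathbf 1_{\mathcal A}\frac{Z_m^s}{\Sigma}\Big]
=\mathbb E\Big[\mathbf 1_{\mathcal A}\frac{MZ_1^s}{\Sigma}\Big]
=e^{-nF}\,\mathbb E^*\Big[\mathbf 1_{\mathcal A}\frac{G^{1-\rho}}{\Sigma}\Big].\tag{10}$$

Let $\mathcal B$ be the event that

$$|\ln G-ng|\le n^{2/3},\qquad|\ln Z_1-nz|\le n^{2/3},\qquad\Sigma\le Z_1^s+nG,\qquad\Sigma\ge G/n .$$

We claim that $\Pr^*\{\mathcal B\}\to1$. Under $\Pr^*$, the variables $\ln G$ and $\ln Z_1$ are sums of $n$ bounded i.i.d. terms with means $g$ and $z$. Chebyshev's inequality therefore handles the first two conditions. The third fails with probability at most $1/n$ by Markov's inequality, since $\mathbb E^*[\Sigma-Z_1^s\mid\mathbf X]\le G$. For the fourth, symmetry and (5) give

$${\Pr}^*\{\Sigma<G/n\}=e^{nF}\,\mathbb E\big[G^{\rho-1}\,\Sigma\,\mathbf 1\{\Sigma<G/n\}\big]\le\frac{e^{nF}\,\mathbb E\,G^\rho}{n}=\frac1n .$$

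Under the hypotheses, $\mathcal B\subseteq\mathcal A$ for large $n$. Indeed, if $z>0$, then $Z_1>1$ on $\mathcal B$, which implies both $\mathcal S$ and $\mathcal E$. If $s=1$ and $g>0$, then $\sum_mZ_m\ge G/n>1$ on $\mathcal B$, which implies $\mathcal E$. Finally, uniformly on $\mathcal B$,

$$\frac{G^{1-\rho}}{\Sigma}\ge\frac{G^{1-\rho}}{Z_1^s+nG}\ge e^{\,n[(1-\rho)g-\max\{sz,\,g\}]-o(n)}=e^{-n\Delta-o(n)}.$$

Insert this in (10). $\square$

## 6. Derivation of the explicit exponents

It remains to choose $(\rho,s)$. Adding a small logarithmic term to $F$ both guarantees a maximizer and produces the strict signs that Lemma 2 needs.

**Lemma 3.** *Let $\epsilon,\delta>0$.*

*(i) If $\widetilde E_1(R-\epsilon,D)<\infty$, there are $\rho>0$ and $0<s\le1$ such that $\Delta\le2\delta$, $g>0$, $sz\le g$, and either $z>0$ or $s=1$.*

*(ii) If $\widetilde E_2(R,D-\epsilon)<\infty$, there are $0<\rho\le1$ and $s>0$ such that $\Delta\le2\delta$ and $z>0$.*

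*Proof:* Maximize

$$H(\rho,s)\triangleq F(\rho,s)+2\delta\ln\rho+\delta\ln s$$

over the stated range. If $C$ denotes the finite number in the hypothesis, then on that range

$$\text{(i)}\quad H\le C+[2\delta\ln\rho-\epsilon\rho]+\delta\ln s,\qquad\qquad
\text{(ii)}\quad H\le C+[\delta\ln(\rho s)-\epsilon\rho s]+\delta\ln\rho .$$

Each bracket is bounded above, and tends to $-\infty$ as its variable ($\rho$ or $\rho s$) tends to $0$ or $\infty$. Each last term is nonpositive and tends to $-\infty$ at $0$. So $\{H\ge H(1,1)\}$ lies in a compact part of the range, and the maximum is attained.

At a maximizer either variable can be decreased, so both partial derivatives of $H$ are nonnegative. By (9), this means

$$\rho g\le2\delta,\qquad\rho sz\le\delta .$$

The first is an equality if $\rho$ can also be increased, and the second is an equality if $s$ can. In case (i), therefore, $\rho g=2\delta$, and either $\rho sz=\delta$ or $s=1$. In case (ii), $\rho sz=\delta$, and either $\rho g=2\delta$ or $\rho=1$. This gives the stated signs.

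If $\rho g=2\delta$, then $sz\le g$ and $\Delta=2\delta$. Otherwise $\rho=1$ and $\Delta=\max\{g,sz\}\le2\delta$. $\square$

*Proof of Theorem 2 and of the exponent in Theorem 1:* Apply Lemma 2 at the point given by Lemma 3. There $F\le\widetilde E_1(R,D)$ in case (i), and $F\le\widetilde E_2(R,D)$ in case (ii). Letting $\delta\to0$, we obtain for every $\epsilon>0$

$$\widetilde E_1(R-\epsilon,D)<\infty\quad\Longrightarrow\quad\overline E(\mathcal E)\le\widetilde E_1(R,D),\tag{11}$$

$$\widetilde E_2(R,D-\epsilon)<\infty\quad\Longrightarrow\quad\overline E(\mathcal E),\ \overline E(\mathcal S)\le\widetilde E_2(R,D).\tag{12}$$

Together with (7) and monotonicity, these give (4).

If $R>R_{\min}(D)$, the premise of (11) holds for some $\epsilon$. If $R<R_{\min}(D)$, its conclusion is trivial. The same applies to (12) for $D>D_{\min}$ and $D<D_{\min}$, because $\widetilde E_2(R,D)$ is finite exactly when $D\ge D_{\min}$:

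- If $D<D_{\min}$, then $F(1,s)\ge s(D_{\min}-D)-R\to\infty$ as $s\to\infty$.
- If $D\ge D_{\min}$ and $\rho\le1$, then $\phi_s(x)^\rho\ge Q\{\hat x:d(x,\hat x)\le D\}$. Hence $F\le-\ln\,(P\times Q)\{d\le D\}<\infty$.

So the upper bounds meet (7) outside the stated exceptions. $\square$

## 7. Derivation of the implicit forms

The same maximizers yield the variational expressions of [1]. For a pair $(T,W)$, abbreviate

$$a=D(T\|P),\qquad b=D(T\circ W\,\|\,T\times Q),\qquad c=d(T\circ W).$$

These are continuous functions of the joint distribution $T\circ W$.

**Lemma 4.** *For all real $R$ and $D$,*

$$\widetilde E_1(R,D)=\min_{T,W:\ b\le R,\ b+c\le R+D}a,\qquad\qquad
\widetilde E_2(R,D)=\min_{T,W:\ c\le D}\big\{a+|b-R|^+\big\}.$$

*Proof:* Formula (8) makes sense for all $\rho,s\ge0$, and substituting it gives

$$a+\rho(b-R)+\rho s(c-D)=F+D(T\|T^*)+\rho D(T\circ W\,\|\,T\circ W^*)\ \ge\ F .$$

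For $\rho\le1$ and $c\le D$, the left side is at most $a+|b-R|^+$. It also equals $a+\rho(1-s)(b-R)+\rho s(b+c-R-D)$, which is at most $a$ when $s\le1$ and the constraints of the first minimum hold. This proves "$\le$" in both identities.

For "$\ge$" we may assume that the supremum in question is finite. By (8) and (9), the pair $(T^*,W^*)$ has

$$a=F+\rho g,\qquad b-R=sz-g,\qquad c-D=-z .$$

Apply Lemma 3(i) at $(R+\delta,D)$ with $\epsilon=\delta$. There $sz-g\le0$ and $sz-g-z=-(1-s)z-g\le0$. So the pair satisfies

$$b\le R+\delta,\qquad b+c\le R+D+\delta,\qquad a\le\widetilde E_1(R,D)+2\delta .$$

Likewise, Lemma 3(ii) at $(R,D+\delta)$ gives a pair with

$$c\le D+\delta,\qquad a+|b-R|^+=F+\Delta\le\widetilde E_2(R,D)+2\delta .$$

In each case, let $\delta\to0$ along a sequence for which the joint distributions converge. $\square$

Minimizing first over $W$ in the second identity gives the equality in (1), which completes Theorem 1. The first identity shows that $R_{\min}(D)$ is the least $R$ for which some pair has $b\le R$ and $b+c\le R+D$. This is the definition used in [1].

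## 8. Maximization over $Q$ and comparison with Forney's bound

Consider the channel case (2), with $R\ge0$ and $R\ne-D$. The following three observations recover [1, Theorem 9], and for $R\neq -D$ also [1, Corollary 1]. At the points they omit, the bounds of that theorem are the suprema of (4) over $Q$.

*If $D\ge0$, then for every $Q$, (3) holds and equals Forney's bound $\sup_{0\le\rho,s\le1}F$.* We have

$$e^{-F}=e^{\rho R+\rho sD}\sum_y\Big[\sum_xQ(x)P(y|x)^{1-\rho s}\Big]\Big[\sum_xQ(x)P(y|x)^{s}\Big]^\rho .$$

By Hölder's inequality, each summand is at least $\big[\sum_xQ(x)P(y|x)^{1/(1+\rho)}\big]^{1+\rho}$, with equality at $s=1/(1+\rho)$. So no larger $s$ gives a larger $F$, and $\widetilde E_2=\sup_{0\le\rho,s\le1}F\le\widetilde E_1$. If $D>D_{\min}$, apply (7) and (12). Since $d$ is antisymmetric in $x,\hat x$, the only other case is $D=0$ and $d\equiv0$. Then $\sum_mZ_m=M>1$, and both sides of (3) vanish.

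*If $D<0$, $R>-D$, and $D$ is none of the finitely many values $D_{\min}(Q)$, then (3) holds for every $Q$.* Fix $y$, and let $x$ minimize $P(y|x)$ over the support of $Q$. At rate $-D$ and for $s\le1$, we have $\phi_s(x,y)\ge e^{-D+sD}\ge1$. Hence $\widetilde E_1(-D,D)\le-\ln[Q(x)P(y|x)]$, so $R_{\min}(D)\le-D<R$.

*If $R<-D$, then a one-point $Q$ makes both sides of (3) infinite.* Indeed, $\sum_mZ_m=e^{n(R+D)}<1$ and $F=-\rho(R+sD)$.

## 9. Derivation of the failure exponent

Let $T_{\mathbf x}$ be the empirical distribution of $\mathbf x$. This section uses Sanov's theorem [4, Theorem 2.1.10]: for any set $\Gamma$ of distributions, with interior $\Gamma^\circ$ in the simplex,

$$\inf_{T\in\Gamma}D(T\|P)\le\underline E(T_{\mathbf X}\in\Gamma)\le\overline E(T_{\mathbf X}\in\Gamma)\le\inf_{T\in\Gamma^\circ}D(T\|P).$$

*Proof of Theorem 3:* Given $\mathbf x$, let $q$ be the $Q^n$-probability of the ball $B=\{\hat{\mathbf x}:d(\mathbf x,\hat{\mathbf x})\le nD\}$. The conditional failure probability $(1-q)^M$ lies between $1-Mq$ and $e^{-Mq}$.

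If $q>0$, let $\mu$ be $Q^n$ conditioned on $B$. Let $W(\cdot|x)$ be the average of its marginals $\mu_i$ over the positions with $x_i=x$. Then $d(T_{\mathbf x}\circ W)\le D$. Subadditivity of entropy and convexity of divergence give

$$-\ln q=D(\mu\|Q^n)\ge\sum_iD(\mu_i\|Q)\ge nD(T_{\mathbf x}\circ W\,\|\,T_{\mathbf x}\times Q)\ge nR(T_{\mathbf x},Q,D).$$

Conversely, fix $\epsilon>0$ and suppose that $W$ attains $R(T_{\mathbf x},Q,D-\epsilon)<R-\epsilon$. By Chebyshev's inequality, $W^n(B|\mathbf x)\ge1-K/n$, where $K$ depends only on $d$ and $\epsilon$. Data processing gives

$$(1-K/n)\ln(1/q)-\ln2\ \le\ D\big(W^n(\cdot|\mathbf x)\,\|\,Q^n\big)\ \le\ n(R-\epsilon).$$

Thus $Mq\ge e^{n\epsilon/2}$ for large $n$, uniformly over such $\mathbf x$. Combining the two estimates,

$$(1-e^{-n\epsilon})\Pr\{R(T_{\mathbf X},Q,D)>R+\epsilon\}\le\Pr\{\mathcal S^c\}\le\Pr\{R(T_{\mathbf X},Q,D-\epsilon)\ge R-\epsilon\}+e^{-e^{n\epsilon/2}}.$$

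The set $\{T:R(T,Q,D)>R+\epsilon\}$ is open, since its complement is the projection of the compact set of joint distributions with $b\le R+\epsilon$ and $c\le D$. Sanov's theorem now yields

$$E_f(R-\epsilon,D-\epsilon)\le\underline E(\mathcal S^c)\le\overline E(\mathcal S^c)\le E_f(R+2\epsilon,D).$$

Let $\epsilon\to0$. $\square$

## 10. Comparison with earlier derivations

The exact exponent of Forney's decoder was first found by Somekh-Baruch and Merhav [5], as an optimization over distributions. See [6, footnote 4] for a correction, [7] for negative thresholds, and [8] for their method of type class enumeration. The explicit form (3) and the correspondence (2) are due to Tridenski and Zamir [1], [3].

The derivations in [1] and [5] both divide the competing codewords into types and estimate the population of each type. In [1, Sections 5, 13, 15, 16] this involves four binomial tail estimates, the rounding of distributions to types, a limit argument reconciling strict and weak constraints, and several convexity and minimax arguments. Here Lemma 1 bounds the whole sum at once, and identity (10) replaces the population estimates from below. Both produce $F$ directly, so Theorem 2 needs no conversion between the implicit and explicit forms.

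The individual devices are known:

- Inequality (6) is Gallager's bounding step [9].
- Truncation followed by an exponential bound is the method of Fuk and Nagaev [10].
- Tilting at an optimizing parameter is Cramér's argument [4, Section 2.2]. The distributions (8) are the inner minimizers in the calculations of [1]. Nested changes of measure are used in [11] to simulate random coding error probabilities.
- Singling out one summand in (10) is size-biasing, as in [12]. A similar symmetrized ratio underlies the one-shot bounds of [13].
- The logarithmic term in Lemma 3 is the usual barrier of constrained optimization.
- Section 9 follows the same outline as [1, Section 21], with standard divergence inequalities (cf. [14]) in place of conditional types.

The contribution of this note is the combination of these devices in Lemmas 1–3, which we have not seen applied to these exponents.

## References

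[1] S. Tridenski and R. Zamir, "Analogy and duality between random channel coding and lossy source coding," arXiv:1701.07707, 2017.

[2] G. D. Forney, Jr., "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inf. Theory*, vol. 14, no. 2, pp. 206–220, 1968.

[3] S. Tridenski and R. Zamir, "Exponential source/channel duality," arXiv:1701.07695, 2017.

[4] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[5] A. Somekh-Baruch and N. Merhav, "Exact random coding exponents for erasure decoding," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, pp. 6444–6454, 2011.

[6] W. Huleihel, N. Weinberger, and N. Merhav, "Erasure/list random coding error exponents are not universally achievable," arXiv:1410.7005.

[7] N. Weinberger and N. Merhav, "Simplified erasure/list decoding," arXiv:1412.1964.

[8] N. Merhav and N. Weinberger, "A toolbox for refined information-theoretic analyses with applications," arXiv:2406.00744.

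[9] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, no. 1, pp. 3–18, 1965.

[10] D. Kh. Fuk and S. V. Nagaev, "Probability inequalities for sums of independent random variables," *Theory Probab. Appl.*, vol. 16, pp. 643–660, 1971.

[11] J. Font-Segura, A. Martinez, and A. Guillén i Fàbregas, "Importance sampling for coded-modulation error probability estimation," *IEEE Trans. Commun.*, vol. 68, 2020.

[12] R. Lyons, R. Pemantle, and Y. Peres, "Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes," *Ann. Probab.*, vol. 23, pp. 1125–1138, 1995.

[13] M. H. Yassaee, M. R. Aref, and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," in *Proc. IEEE Int. Symp. Inf. Theory*, 2013.

[14] I. Csiszár, "Sanov property, generalized $I$-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, pp. 768–793, 1984.
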